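\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\title{On the Complexity of Dynamic Allocation Problems with
Linear Ascending Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable convex problems with linear ascending constraints model
inventory allocation with downward substitution, and they can be solved
in nearly linear time. We determine what happens when demand is revealed
over time and must be served as it comes. We prove that the problem
becomes PSPACE-hard to approximate with inverse polynomial error, even
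if all data are polynomially bounded, each period brings at most one
independent order, and better grades have higher prices. This holds for
indivisible goods with unit stocks and unit orders, and also for
divisible goods, where the problem is convex. The first case shows that
Bayesian online selection under a laminar matroid is PSPACE-complete
already for a chain of constraints. We also give a polynomial-time
approximation scheme for any number of grades and any order of arrival.
It cannot be made fully polynomial unless $\mathrm{P}=\mathrm{PSPACE}$.
\end{abstract}

\section{Introduction}
\label{section:introduction}

The subject of this paper is the multi-period problem
\begin{align}
\textbf{(P1)}\qquad \mbox{maximize}\quad
 & \E\Big[\sum_{t=1}^T\sum_{o\in O_t} r_o y_o\Big] \nonumber\\
\mbox{subject to}\quad
 & \sum_{t=1}^T\ \sum_{o\in O_t:\,j_o\le k} y_o\le \sum_{i=1}^k\alpha_i,
 && \forall k=1,\dots,n, \label{ascending}\\
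 & 0\le y_o\le \beta_o, && \forall o\in O_t,\ t=1,\dots,T. \nonumber
\end{align}
The integer $\alpha_i\ge0$ is the stock of grade $i$, where grade $1$ is
the best, and we write $A_k=\sum_{i\le k}\alpha_i$. In period $t$ a
finite set $O_t$ of orders is drawn from an explicitly listed rational
distribution, independently of the other periods. An order $o$ has a
class $j_o\in\{1,\dots,n\}$, an integer size $\beta_o$ and a rational
unit price $r_o\ge0$. A policy chooses the sales $y_o$, $o\in O_t$,
knowing only $O_1,\dots,O_t$, and must satisfy (\ref{ascending}) on
every sample path. We denote by {\bf (P2)} the same problem with integer
sales, and by $\OPT$ the optimal value of either problem. For $T=1$,
each realization of {\bf (P1)} is the separable problem of Wang
\cite{wang} with a piecewise linear objective.

We call an instance \emph{simple} if each period has one possible order,
which either arrives or does not, and the price is a strictly decreasing
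function of the class. A simple instance is a \emph{unit} instance if
all $\beta_o=1$ and all $\alpha_i\in\{0,1\}$. The \emph{magnitude} of an
instance is the largest of $n$, $T$ and the numerators and denominators
of its data. Our results are as follows.
\begin{enumerate}
\item Problem {\bf (P2)} is PSPACE-complete. It is PSPACE-hard to
approximate with inverse polynomial error, even on unit instances of
polynomial magnitude (Theorem \ref{theorem:hard}(a)).
\item Convexity does not help. The same hardness holds for {\bf (P1)} on
simple instances (Theorem \ref{theorem:hard}(b)). These are stochastic
linear programs with one variable per stage and a totally unimodular
matrix, in which only the upper bounds are random.
\item Both problems have a polynomial-time approximation scheme (PTAS)
on all instances (Theorem \ref{theorem:ptas}). So the inverse polynomial
error above cannot be replaced by a constant relative error unless
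$\mathrm{P}=\mathrm{PSPACE}$.
\end{enumerate}

\subsection{An Alternative Form}
\label{subsec:alternative}

In the \emph{physical form} of the problem, an order of class $j$ is
filled on arrival from the remaining stock of grades $1,\dots,j$, and
the policy also chooses which grades to use. Such sales clearly satisfy
(\ref{ascending}). The following standard fact gives the converse, so
the two forms have the same optimal value.

\begin{lemma}\label{lemma:physical}
Suppose that the sales satisfy (\ref{ascending}). Fill each order on
arrival, always drawing from the nonempty grade with the largest index
not exceeding its class. Then all the sales can be delivered.
\end{lemma}

{\noindent\bf Proof.} Suppose that the rule runs out of stock on an
order of class $j$. Let $k\ge j$ be maximal such that grades $1,\dots,k$
are empty at that moment. Either $k=n$ or grade $k+1$ has never been
empty, so no order of class above $k$ has drawn on grades $1,\dots,k$.
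Thus classes $1,\dots,k$ have received $A_k$ and are owed more, which
contradicts (\ref{ascending}). $\hfill\Box$

\subsection{Applications}
\label{subsec:applications}

{\bf Downward substitution over time.} Bassok et al.\ \cite{bassok}
decide on substitution after all demand is known, which leads to a
linear program. Wang \cite{wang} decides before any demand is known,
which leads to a convex program with ascending constraints, and seeks a
fast algorithm in order to use it inside a stochastic program. A hotel,
a car rental company or a chip maker is usually between these two cases:
it must grant or refuse an upgrade when only part of the demand is
known. This is {\bf (P1)} or {\bf (P2)}. One might hope that the
structure which makes both extreme cases easy also gives an efficient
method for the case in between. Theorem \ref{theorem:hard} rules this
out unless $\mathrm{P}=\mathrm{PSPACE}$.

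\medskip
{\noindent\bf Bayesian online selection.} The elements of a matroid
arrive in a known order with independent random values, and a seller
irrevocably selects an independent set. A unit instance of {\bf (P2)} is
such a problem for a laminar matroid whose laminar family is a chain,
with each value equal to zero or to one known number. As reported in
\cite{dehaan}, Gupta asked whether a polynomial-time seller can match
the optimal online policy for graphic and for laminar matroids. DeHaan
and Pashkovich \cite{dehaan} gave a negative answer for graphic
matroids. Corollary \ref{corollary:fptas} gives a negative answer for
laminar matroids, unless $\mathrm{BPP}=\mathrm{PSPACE}$.

\subsection{Literature Review}
\label{subsec:literature}

For the static problem, Padakandla and Sundaresan \cite{padakandla} and
Wang \cite{wang} give finite dual methods. Scaling \cite{hochbaum} and
decomposition \cite{vidal1,vidal2} solve it in time linear in $n$ up to
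logarithmic factors. For the dynamic problem, the upgrading literature
offers structural results, bounds and heuristics; see Gallego and
Stefanescu \cite{gallego}, Shumsky and Zhang \cite{shumsky} and Yu et
al.\ \cite{yu}. The models in these papers vary. For example,
\cite{shumsky} allows upgrades by one level only. Our results concern
unrestricted upgrades with lost sales.

The closest work is on approximating the optimal online policy. Anari et
al.\ \cite{anari} give a PTAS for laminar matroids of bounded depth, and
\cite{dehaan} gives one for any depth when the elements of each
constraint arrive consecutively. PSPACE-hardness is known for bipartite
matching \cite{ppsw} and for graphic matroids \cite{dehaan}; see
\cite{teng} for a recent account. We are not aware of an earlier
hardness result for laminar matroids. From \cite{ppsw,dehaan} we take
the plan of letting early decisions set variables and letting rare late
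arrivals evaluate them. In those reductions a graph connects each clause
to its variables. A chain of constraints has no such connections, and
our main task is to create them from the probabilities alone.

For general stochastic linear programs, Dyer and Stougie \cite{dyer}
(see also \cite{hanasusanto}) prove \#P-hardness with two stages, and
PSPACE-hardness with many stages when probabilities may depend on
decisions. Shapiro and Nemirovski \cite{shapiro} argue from sampling
bounds that multistage problems are intractable even at moderate
accuracy. The point of Theorem \ref{theorem:hard}(b) is that one system
of ascending constraints is enough for this.

Our reduction starts from a game against nature \cite{papadimitriou}
with a gap, as in \cite{condon}. We need the gap to hold against
fractional strategies, and obtain it from the proof of
$\mathrm{IP}=\mathrm{PSPACE}$ \cite{lfkn,shamir} in the form given by
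Shen \cite{shen}. Our approximation scheme combines geometric rounding
of capacities, as in \cite{dehaan}, with the shifting technique of
\cite{baker,maass}.

\subsection{Structure of the paper}

Section \ref{section:hardness} contains the reduction and the hardness
theorem, Section \ref{section:ptas} the approximation scheme, and
Section \ref{section:conclusion} some open questions. The game from
which we reduce is constructed in Appendix \ref{appendix:game}.

\section{A Hardness Reduction}
\label{section:hardness}

We will store one variable in the stock of each of many grades. The
difficulty is that a later order cannot address a few chosen grades,
since it can draw on all grades up to its class. We therefore let most
of the stock be sold off at random before such an order arrives. The
order then sees only the grades that survive. By choosing the survival
probabilities or the stock sizes, we make its expected revenue depend
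nonlinearly only on the variables that we want.

In a \emph{game}, variables $x_1,\dots,x_L$ are set in this order. Each
is either a \emph{chance} variable, which is an independent fair coin in
$\{0,1\}$, or a \emph{decision} variable, which the player chooses
knowing the earlier coins. An \emph{integral} strategy chooses values in
$\{0,1\}$, and a \emph{fractional} strategy chooses values in $[0,1]$.
For a vector $x$ and an index set $S$, we write $x(S)=\sum_{i\in S}x_i$.

A \emph{lot game} is a game with a payoff of the form
\begin{equation}\label{payoff}
\Phi(x)=\sum_{e} w_eF_e(x)-\sum_{i=1}^L\ell_ix_i,\qquad
F_e(x)=\E_\xi\min\Big\{c_e,\ \sum_{i=a_e}^{b_e}\xi_i(h_i+x_i)\Big\}.
\end{equation}
Here the $\xi_i\in\{0,1\}$ are independent with
$\Prob(\xi_i=1)=\delta_i$, the $\delta_i\in(0,1/(2L)]$ and the $\ell_i$
are rational, and the $h_i\ge0$ are integers. Each \emph{test} $e$ has
an interval $1\le a_e\le b_e\le L$, an integer $c_e\ge1$ and a rational
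weight $w_e\ge0$. Let $\val$ be the maximum of $\E\Phi(x)$, taken over
fractional strategies when we discuss {\bf (P1)} and over integral
strategies when we discuss {\bf (P2)}.

Let $H\ge2$ be any integer that bounds $L$, the number of tests, all
$h_i$, $c_e$, $w_e$, $|\ell_i|$, and the denominators of the $\delta_i$.
We turn the lot game into an allocation problem as follows.

\medskip
\noindent\hrulefill\\
{\noindent\bf Construction 1}

\medskip
{\noindent\bf Step 0: Stocks and prices.} Round each $w_e$ and $\ell_i$
toward zero to a multiple of $H^{-3}$, and let $\theta=H^{-6}$. There
are $n=2L$ grades. Grade $2i-1$, called \emph{lot} $i$, has stock
$h_i+1$, and grade $2i$ has no stock. Classes $2i-1$ and $2i$ have the
prices
\[
\pi_i=L+1-i \qquad\mbox{and}\qquad
\pi_i'=(1-\delta_i)\pi_i+\theta\ell_i .
\]
Each order below occupies a period of its own.

\medskip
{\noindent\bf Step 1: Setting the variables.} For $i=1,\dots,L$:
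\begin{itemize}
\item If $x_i$ is a chance variable, an order of class $2i-1$ and size
$1$ arrives with probability $1/2$.
\item If $x_i$ is a decision variable, an order of class $2i$ and size
$1$ arrives with probability $1$.
\end{itemize}

{\noindent\bf Step 2: Clearing and testing.} For $i=L,\dots,1$:
\begin{itemize}
\item The \emph{clearance order} of lot $i$, of class $2i-1$ and size
$h_i+1$, arrives with probability $1-\delta_i$.
\item Then, for each test $e$ with $a_e=i$, a \emph{test order} of class
$2b_e-1$ and size $c_e$ arrives with probability $\theta w_e/\pi_{b_e}$.
\end{itemize}
\noindent\hrulefill

\medskip
Since $1/H\le\delta_i\pi_i\le1/2$ and $|\theta\ell_i|\le H^{-5}$, we
have, with $\pi_{L+1}=0$,
\begin{equation}\label{prices}
\pi_i>\pi_i'>\pi_{i+1}\qquad\mbox{and}\qquad
(1-\delta_i)\pi_i>\pi_{i+1}.
\end{equation}
So the instance is simple. All denominators are at most $H^{10}$, and
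the magnitude is at most $H^{11}$. If all $h_i=0$ and all $c_e=1$, it is
a unit instance. The construction leads to our main theorem.

\begin{theorem}\label{theorem:hard}
Given an integer $M$ in unary and a simple instance of magnitude at most
$M$, it is PSPACE-hard to compute a number within $1/M$ of $\OPT$. This
holds
\begin{enumerate}
\item[(a)] for {\bf (P2)}, even on unit instances, and
\item[(b)] for {\bf (P1)}.
\end{enumerate}
Deciding whether $\OPT$ reaches a given threshold is PSPACE-complete for
{\bf (P2)}, even on unit instances with all numbers written in unary.
\end{theorem}

\begin{corollary}\label{corollary:fptas}
In both cases of Theorem \ref{theorem:hard}, $\OPT$ cannot be
approximated within a factor $1-\epsilon$ in time polynomial in the
input length and $1/\epsilon$, unless $\mathrm{P}=\mathrm{PSPACE}$. No
randomized policy with such a running time earns $(1-\epsilon)\OPT$ in
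expectation on all instances, unless $\mathrm{BPP}=\mathrm{PSPACE}$.
\end{corollary}

The first step of the proof is that Construction 1 preserves the value
of the game.

\begin{proposition}\label{prop:embedding}
For both {\bf (P1)} and {\bf (P2)}, the instance of Construction 1
satisfies
\[
\left|\,\OPT-C-\theta\cdot\val\,\right|\le 3\theta/H,
\]
where $C$ is a rational number computable in polynomial time.
\end{proposition}

To prove it, we work in the physical form and first describe an optimal
policy. Call lot $i$ \emph{protected} up to and including the period of
its clearance order. If lot $i$ is protected, then so are lots
$1,\dots,i-1$. Call a policy \emph{regular} if, as long as a lot $i$ is
protected,
\begin{enumerate}
\item[(R1)] it sells nothing from lot $i$ to orders of class greater
than $2i$, and
\item[(R2)] it sells as much as possible from lot $i$ to orders of class
$2i-1$.
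\end{enumerate}
Rule (R2) is the familiar priority of same-class demand
\cite{shumsky,yu}.

\begin{lemma}\label{lemma:regular}
Some optimal policy is regular.
\end{lemma}

{\noindent\bf Proof.} A state is a vector $s$ of lot stocks with $0\le
s_i\le h_i+1$. For {\bf (P2)}, all quantities in this proof are
integers. Let $V_t(s)$ be the optimal expected revenue from period $t$
on. It is attained, because the problem is a finite linear or integer
program with bounded variables. We show by backward induction that for
every $t$ and $s$ it is attained by a regular policy. This is trivial
for $t=T+1$, so assume it for $t+1$.

Let $s$ and $s'$ be states that differ only in that
$s_i'=s_i+\gamma$, where $\gamma\ge0$. Then
\begin{equation}\label{upper}
V_{t+1}(s')-V_{t+1}(s)\le\pi_i\gamma .
\end{equation}
Indeed, from $s$ one can imitate an optimal policy for $s'$ and omit the
first $\gamma$ units that it sells from lot $i$. No class that can use
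lot $i$ pays more than $\pi_i$.

If lot $i$ is protected in period $t+1$, then also
\begin{equation}\label{lower}
V_{t+1}(s')-V_{t+1}(s)\ge(1-\delta_i)\pi_i\gamma .
\end{equation}
To see this, start from $s'$, set the extra amount $\gamma$ aside, and
follow a regular optimal policy for $s$. By (R1), this policy serves the
clearance order of lot $i$ from lot $i$ only, so it sells at most
$s_i\le h_i+1-\gamma$ to that order. The extra amount can therefore be
sold at price $\pi_i$ whenever the clearance order arrives.

Now take an optimal action in period $t$. Suppose that it sells from a
protected lot $i$ to an order of class greater than $2i$. This order is
not the clearance order of lot $i$, so lot $i$ is still protected in
period $t+1$. The price is at most $\pi_{i+1}$. By (\ref{prices}) and
(\ref{lower}), cancelling the sale loses nothing. After all such sales
are cancelled, (R1) holds. If the order has class $2i-1$ and lot $i$ is
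protected, the order is now served from lot $i$ only. By (\ref{upper}),
raising this sale to its maximum loses nothing. Thus (R2) holds as well,
and we continue with a regular optimal policy from period $t+1$.
$\hfill\Box$

\medskip
{\noindent\bf Proof of Proposition \ref{prop:embedding}:} Since $0\le
F_e\le H$, the rounding in Step 0 changes $\Phi$ by at most $2/H$ at
every point. It suffices to prove the claim for the rounded game with
the bound $\theta/H$.

By Lemma \ref{lemma:regular}, we need only consider regular policies.
Under such a policy, the $i$th order of Step 1 is served from lot $i$
only, and no other order draws on lot $i$ before its clearance period.
Write the stock of lot $i$ after Step 1 as $h_i+x_i$. For a chance
variable, (R2) gives $x_i=0$ if the order arrives and $x_i=1$ otherwise.
For a decision variable, the policy chooses $x_i$ freely, knowing the
earlier coins. So the possible behaviors in Step 1 are exactly the
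strategies of the game.

Consider the revenue from the orders other than test orders. If $x_i$ is
a decision variable, then given $x$, lot $i$ earns in expectation
\[
\pi_i'(1-x_i)+(1-\delta_i)\pi_i(h_i+x_i)
=\pi_i'+(1-\delta_i)\pi_ih_i-\theta\ell_ix_i .
\]
If $x_i$ is a chance variable, then both the expected revenue of lot $i$
and $\E x_i=1/2$ are known constants. In total these orders earn
$C-\theta\,\E\sum_i\ell_ix_i$ for an explicit $C$ that does not depend
on the strategy.

Let $\xi_i=1$ if the clearance order of lot $i$ does not arrive, and
$\xi_i=0$ otherwise. After that period, lot $i$ holds $\xi_i(h_i+x_i)$.
When test order $e$ arrives, the lots before $a_e$ are protected and the
lots after $b_e$ are of too low a grade. Hence the amount sold to it is
at most
\begin{equation}\label{testsale}
\min\Big\{c_e,\ \sum_{i=a_e}^{b_e}\xi_i(h_i+x_i)\Big\}.
\end{equation}
The vector $x$, the vector $\xi$ and the arrivals of the test orders are
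mutually independent. So test order $e$ earns at most $\theta w_e\E
F_e(x)$ in expectation, and $\OPT\le C+\theta\cdot\val$.

Conversely, play an optimal strategy in Step 1, and fill every test
order as far as (R1) permits. Test order $e$ then receives exactly
(\ref{testsale}) whenever no other test order arrives. This event has
probability at least $1-\theta H^2$, and it is independent of $x$, $\xi$
and the arrival of $e$. The expected revenue is therefore at least
\[
C+\theta\cdot\val-\theta H^2\sum_e\theta w_ec_e
\ \ge\ C+\theta\cdot\val-\theta^2H^5
\ =\ C+\theta\cdot\val-\theta/H .
\]
This proves the proposition. $\hfill\Box$

\medskip
It remains to show that lot games are hard. A \emph{partition game} is a
game with variables $z_1,\dots,z_N$, together with a list of \emph{rows}
$S_1,\dots,S_m\subseteq\{1,\dots,N\}$, each having one, two or three
elements. Its \emph{residual} is
\[
R(z)=\sum_{e=1}^m|z(S_e)-1| .
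\]
The following lemma is proved in Appendix \ref{appendix:game}.

\begin{lemma}\label{lemma:game}
From a quantified Boolean formula one can compute in polynomial time a
partition game with the following properties. If the formula is true,
some integral strategy has $R(z)=0$ for all outcomes of the coins. If it
is false, every fractional strategy has $\E R(z)\ge1/(2m)$.
\end{lemma}

{\noindent\bf Proof of Theorem \ref{theorem:hard}:} Deciding the truth
of a quantified Boolean formula is PSPACE-complete \cite{stockmeyer}.
Take the partition game of Lemma \ref{lemma:game}. In each case we
compute in polynomial time a lot game, for which $H$ can be taken
polynomial in $N$ and $m$, and a number $\Phi_0$ such that
\begin{equation}\label{gap}
\val\ge\Phi_0\ \mbox{ if the formula is true,}\qquad
\val\le\Phi_0-\frac1{2m}\ \mbox{ if it is false.}
\end{equation}

{\noindent\bf Case (a): unit orders.} Let $L=3N$, and let all $h_i=0$
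and all $c_e=1$. The variable $z_v$ is represented by the triple
$(x_{3v-2},x_{3v-1},x_{3v})$. We identify $x_{3v-2}$ with $z_v$, and the
other two are decision variables. Put $\delta=1/(12N)$, $\rho=1-\delta$,
and
\[
\delta_{3v-2}=\delta_{3v}=\delta,\qquad \delta_{3v-1}=1-\rho^2 .
\]
All these numbers lie in $[\delta,1/(2L)]$. For $x\in\{0,1\}^L$, a test
on the interval $[a,b]$ has $F(x)=1-G_{a,b}(x)$, where
\[
G_{a,b}(x)=\prod_{i=a}^b(1-\delta_ix_i).
\]
Call a function on $\{0,1\}^L$ a \emph{penalty} if it is a nonnegative
combination of the $G_{a,b}$ plus an affine function. By (\ref{payoff}),
the negative of a penalty is the payoff of a lot game up to an explicit
constant.

Call $x$ \emph{consistent} if each triple is $(1,0,1)$ or $(0,1,0)$. The
function
\[
D(x)=\sum_{v=1}^N\left[(x_{3v-2}+x_{3v-1}-1)^2
+(x_{3v-1}+x_{3v}-1)^2\right]
\]
is $0$ at consistent points and at least $1$ elsewhere. It is a penalty,
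because on $\{0,1\}^L$ we have
$(x_i+x_{i+1}-1)^2=1-x_i-x_{i+1}+2x_ix_{i+1}$ and
\[
x_ix_{i+1}=\frac{G_{i,i+1}(x)-1+\delta_ix_i+\delta_{i+1}x_{i+1}}
{\delta_i\delta_{i+1}} .
\]

The key observation is that a consistent triple contributes the same
factor $\rho^2$ to a product $G_{a,b}$ that contains it, whichever value
it represents. A test can thus pass over any number of triples without
depending on them. For $u<v$ and consistent $x$,
\[
G_{3u,3v-2}(x)=(1-\delta z_u)\,\rho^{2(v-u-1)}\,(1-\delta z_v).
\]
Therefore the penalty
\[
\Gamma_{uv}(x)=\delta^{-2}\left(\rho^{-2(v-u-1)}G_{3u,3v-2}(x)
-1+\delta z_u+\delta z_v\right)
\]
equals $z_uz_v$ at consistent points. It is at least $-\delta^{-2}$
everywhere. Define the penalty
\[
Q(x)=\sum_{e=1}^m\Big(1-z(S_e)
+2\sum_{u,v\in S_e,\ u<v}\Gamma_{uv}(x)\Big).
\]
At consistent points $Q(x)=\sum_e(z(S_e)-1)^2\ge R(z)$, and everywhere
$Q(x)\ge-8m\delta^{-2}$. We take the lot game with payoff
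\[
\Phi(x)=\Phi_0-10m\delta^{-2}D(x)-Q(x),
\]
where $\Phi_0$ is the constant that brings this into the form
(\ref{payoff}). Since $\rho^{2N}\ge5/6$, all coefficients are
polynomially bounded.

At an inconsistent point, $\Phi(x)\le\Phi_0-2m\le\Phi_0-R(z)$. Hence
$\Phi(x)\le\Phi_0-R(z)$ on all of $\{0,1\}^L$. Every strategy for $x$
induces a strategy for $z$, which gives (\ref{gap}) for a false formula.
For a true formula, the player follows the strategy of Lemma
\ref{lemma:game} and completes each triple consistently. The payoff is
then always $\Phi_0$.

\medskip
{\noindent\bf Case (b): divisible goods.} The products used above are
not available for fractional $x$, so we use the sizes of the lots
instead. Let $L=N$, $x=z$ and $\delta_i=1/(2N)$. With $W=3N^3+1$, put
\[
h_i=3\left(W^3+iW^2+i^2W+i^3\right).
\]
If $|U|\le3$, the digits of $h(U)/3$ in base $W$ are $|U|$ and the first
three power sums of $U$. By Newton's identities they determine $U$. If
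$|U|\ge4$, then $h(U)\ge12W^3>h(S_e)$ for every row. So for every row
$S_e$ and every set $U\ne S_e$,
\begin{equation}\label{separation}
\mbox{either}\quad h(U)\ge h(S_e)+3,\qquad\mbox{or}\quad
|U|\le3\ \mbox{ and }\ h(U)\le h(S_e)-3 .
\end{equation}
Let $\Xi=\{i:\xi_i=1\}$. For each row $S_e$ we create a test with
\[
[a_e,b_e]=[1,N],\qquad c_e=h(S_e)+1,\qquad
w_e=\frac{2}{\Prob(\Xi=S_e)}\le32N^3 .
\]
Then $F_e(z)=\sum_U\Prob(\Xi=U)\min\{c_e,\,h(U)+z(U)\}$. For
$z\in[0,1]^N$, the minimum equals $c_e$ in the first case of
(\ref{separation}), and it equals $h(U)+z(U)$ in the second. For $U=S_e$
it equals
\[
h(S_e)+\frac{1+z(S_e)}2-\frac{|z(S_e)-1|}2 .
\]
Hence $\sum_ew_eF_e(z)$ is $-R(z)$ plus an affine function. This affine
function can be computed by listing the sets with $|U|\le3$, since all
larger sets contribute $c_e$. Let $\ell_i\in[0,32mN^3]$ be its
coefficient of $z_i$, and let $\Phi_0$ be its constant term. Then
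$\Phi(z)=\Phi_0-R(z)$ on all of $[0,1]^N$, and (\ref{gap}) follows from
Lemma \ref{lemma:game}.

\medskip
{\noindent\bf Completing the reduction.} In both cases, apply
Construction 1 with a polynomially bounded $H\ge24m$, and let
$M=H^{11}$. By Proposition \ref{prop:embedding} and (\ref{gap}), we have
an explicit lower bound on $\OPT$ for a true formula and an explicit
upper bound for a false one. The first exceeds the second by
\[
\theta\left(\frac1{2m}-\frac6H\right)\ \ge\ 6H^{-7}\ >\ \frac2M .
\]
An estimate within $1/M$ therefore decides the formula, which proves (a)
and (b). Some multiple of $1/M$ lies strictly between the two bounds, so
the threshold problem is hard with all numbers in unary.

Finally, the threshold problem for {\bf (P2)} is in PSPACE. Its dynamic
programming recursion has depth $T$ and can be evaluated depth first.
States and actions have polynomial length. So do the values, because the
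product of all denominators in the input is a common denominator for
them. $\hfill\Box$

\medskip
{\noindent\bf Proof of Corollary \ref{corollary:fptas}:} On a simple
instance of magnitude at most $M$, the revenue on every path lies in
$[0,M^3]$. For $\epsilon=1/(2M^4)$, a relative error of $\epsilon$ is an
additive error of at most $1/(2M)$. This proves the first claim. Given a
policy as in the second claim, we simulate it $O(M^8)$ times. By
Chebyshev's inequality, the average revenue is within $1/M$ of $\OPT$
with probability at least $2/3$. $\hfill\Box$

\medskip
It is worth comparing Theorem \ref{theorem:hard} with the cases that are
easy. If $T$ is fixed, {\bf (P1)} is a linear program of polynomial
size. If $n$ is fixed and the data are in unary, dynamic programming
solves {\bf (P2)} in polynomial time. The same is true for any $n$ if
the classes arrive in increasing order, since the state is then the
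total amount sold. The instances of Case (b) are only a little more
complicated than this. They consist of one increasing pass through the
classes, one decreasing pass, and some orders of a single class.

\section{An Approximation Scheme}
\label{section:ptas}

The gap in Theorem \ref{theorem:hard} is small compared with the total
revenue. We now show that this is unavoidable, for all instances of
{\bf (P1)} and {\bf (P2)}. The idea is that constraints with nearly
equal right hand sides can be merged, while constraints with very
different right hand sides hardly interact.

Fix an integer $K\ge2$, and let $\epsilon=1/(5K)$. Let $\omega$ be the
least integer with $(1+\epsilon)^\omega\ge1/\epsilon$, and let
$d=K\omega=O(K^2\log K)$. Orders of a class $k$ with $A_k=0$ cannot be
served and are ignored.

\medskip
\noindent\hrulefill\\
{\noindent\bf Algorithm 1}

\medskip
{\noindent\bf Step 0: Levels.} Let $B_\lambda=(1+\epsilon)^\lambda$ and
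$\mu_\lambda=\epsilon B_\lambda/(dT)$. The \emph{level} of class $k$,
and of its orders, is the least integer $\lambda\ge0$ with
$B_\lambda\ge A_k$. Only levels up to that of class $n$ are considered.

\medskip
{\noindent\bf Step 1: Blocks.} For each shift
$\sigma\in\{0,\dots,K-1\}$, discard the levels with
$\lfloor\lambda/\omega\rfloor\equiv\sigma\pmod K$. A \emph{block} is a
maximal run of consecutive remaining levels. Solve the following problem
for each block $\mathcal B$ by backward induction.
\begin{itemize}
\item In period $t$, after seeing $O_t$, choose an integer
$k_{t\lambda}\ge0$ for each $\lambda\in\mathcal B$, subject to
\begin{equation}\label{charges}
\sum_{t=1}^T\ \sum_{\lambda'\in\mathcal B,\ \lambda'\le\lambda}
k_{t\lambda'}\mu_{\lambda'}\le B_\lambda,
\qquad\forall\lambda\in\mathcal B .
\end{equation}
\item Earn the revenue of filling the orders of level $\lambda$ in
$O_t$, highest price first, up to a total of
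$(k_{t\lambda}+1)\mu_\lambda$. For {\bf (P2)}, round this total down.
\end{itemize}
Keep the shift with the largest sum of block values. Its block policies,
run side by side, define the \emph{tentative} sales.

\medskip
{\noindent\bf Step 2: Output.} For {\bf (P1)}, sell $1-1/K$ times each
tentative sale. For {\bf (P2)}, take a virtual stock with cumulative
amounts $A_k'=A_k+\lfloor A_k/K\rfloor$, and number its units
$1,\dots,A_n'$ from the best grade down. Assign the tentative sales to
these units as in Lemma \ref{lemma:physical}. Draw one uniformly random
residue modulo $K$, and make only the sales whose unit number does not
have this residue.

\noindent\hrulefill

\begin{theorem}\label{theorem:ptas}
For both {\bf (P1)} and {\bf (P2)}, Algorithm 1 gives a feasible policy
with expected revenue at least $(1-2/K)\OPT$. The policy and its
expected revenue are computed in time $(KT)^{O(K^2\log K)}$ times a
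polynomial in the input length.
\end{theorem}

{\noindent\bf Proof.} There are $O(K\log(2+A_n))$ levels, and each block
has at most $d$ of them. Since the periods are independent, the state of
a block problem is the vector of running sums of the $k_{t\lambda}$. By
(\ref{charges}), each sum is at most $dT/\epsilon$. So there are at most
$(1+dT/\epsilon)^d$ states and as many actions, which gives the running
time. In Step 2, each order receives one interval of unit numbers from
each grade, so large quantities need not be handled unit by unit.

Next we bound the tentative revenue. Each level is discarded for exactly
one shift. So for some shift, an optimal policy earns at least
$(1-1/K)\OPT$ from the remaining levels. Let $Y_{t\lambda}$ be its sales
at level $\lambda$ in period $t$. By (\ref{ascending}), it sells at most
$B_\lambda$ in total at the levels up to $\lambda$. Thus
$k_{t\lambda}=\lfloor Y_{t\lambda}/\mu_\lambda\rfloor$ satisfies
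(\ref{charges}). This choice depends only on the past and present, and
it earns at least as much as the optimal policy in each block, because
$Y_{t\lambda}\le(k_{t\lambda}+1)\mu_\lambda$. Hence the expected
tentative revenue is at least $(1-1/K)\OPT$.

Now we bound the tentative sales. For $\lambda\in\mathcal B$, block
$\mathcal B$ sells at most
$B_\lambda+dT\mu_\lambda=(1+\epsilon)B_\lambda$ at the levels up to
$\lambda$. Fix a class $k$, and let $\lambda$ be its level. The last
block that starts at or before $\lambda$ sells at most
$(1+\epsilon)B_\lambda$ at the levels up to $\lambda$. Consecutive
blocks are separated by $\omega$ discarded levels. So the $p$th block
before that one ends at or before level $\lambda-p\omega$, and it sells
at most $(1+\epsilon)\epsilon^pB_\lambda$. Since
$B_\lambda\le(1+\epsilon)A_k$, the tentative sales to classes
$1,\dots,k$ total at most
\[
\frac{(1+\epsilon)^2}{1-\epsilon}A_k\le(1+5\epsilon)A_k
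=\Big(1+\frac1K\Big)A_k .
\]
For {\bf (P1)}, scaling by $1-1/K$ restores feasibility. For {\bf (P2)},
the total is an integer and hence at most $A_k'$, so Lemma
\ref{lemma:physical} applies. Classes $1,\dots,k$ use only the units
$1,\dots,A_k'$, and at least $\lfloor A_k/K\rfloor$ of these have the
chosen residue. So (\ref{ascending}) holds. In both cases the expected
revenue is exactly $1-1/K$ times the sum of the block values, which is
at least $(1-1/K)^2\OPT\ge(1-2/K)\OPT$. $\hfill\Box$

\section{Conclusions}
\label{section:conclusion}

Allocation under linear ascending constraints takes nearly linear time
when all data are known, and it is PSPACE-hard when orders must be
answered as they arrive. Divisibility of the goods, independence of the
orders and ordered prices do not remove the difficulty. Every fixed
relative accuracy can be reached in polynomial time, but a running time
polynomial in the inverse accuracy is impossible unless
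$\mathrm{P}=\mathrm{PSPACE}$.

Our reduction uses arrival probabilities that change over time and
upgrades across many grades. It does not settle the case of identically
distributed periods, or the model with one-level upgrades of
\cite{shumsky}.

\appendix

\section{Proof of Lemma \ref{lemma:game}}
\label{appendix:game}

We write the interactive proof of \cite{shen} as a system of linear
inequalities, and then split the inequalities into rows. The notation of
this appendix is local. The \emph{violation} of an inequality $a\le b$
is $\max\{a-b,0\}$.

\medskip
{\noindent\bf Step 1: Polynomials.} Let the formula be $Q_1X_1\cdots
Q_\nu X_\nu\,\varphi$, where $\varphi$ is a conjunction of clauses with
at most three literals each. We may assume that each variable occurs at
most three times. Otherwise, replace the occurrences of $X$ by new
variables $X^1,\dots,X^k$, quantify them existentially at the end, and
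add the clauses $X\to X^1$, $X^1\to X^2$, \dots, $X^k\to X$.

Let $\F$ be a field with $q=2^\kappa$ elements, to be chosen below.
Represent each clause by the polynomial $C=1-\prod(1-l)$, where $l$ runs
over its literals, written as $X_i$ or $1-X_i$. Add a dummy variable
$X_0$. For a polynomial $P$ and an index $i$, let $P^0$ and $P^1$ be
obtained by setting $X_i$ to $0$ and to $1$. We use four kinds of
operators, each attached to an index $i$:
\[
\begin{array}{ll}
\mbox{clause $C$ (with $i=0$):}\ \ P\mapsto C\,P^0,\qquad &
\mbox{linearization:}\ \ P\mapsto(1-X_i)P^0+X_iP^1,\\[2pt]
\forall X_i:\ \ P\mapsto P^0P^1, &
\exists X_i:\ \ P\mapsto1-(1-P^0)(1-P^1).
\end{array}
\]
Start from the constant $1$ and apply all clause operators. Then, for
$i=\nu,\dots,1$, linearize in $X_1,\dots,X_i$ and apply the operator of
$Q_iX_i$.

Every polynomial in this sequence has degree at most $3$ in each
variable. For the products of clauses this follows from the bound on
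occurrences. Linearization leaves degree at most $1$ in its variable and
raises no other degree, and each quantifier acts on a multilinear
polynomial. Linearization does not change values at Boolean points, so
the last polynomial is the constant $1$ if the formula is true and $0$
if it is false.

Number the polynomials in reverse, so that $P_0$ is the truth value and
$P_J=1$. The number $J$ does not depend on $q$, and we choose $q$ with
$6J\le q<12J$. Write $a[i\leftarrow c]$ for the point $a$ with
coordinate $i$ replaced by $c$. For each $j=1,\dots,J$ there are an
index $i_j$ and an explicit function $\Psi_j$ such that
\begin{equation}\label{recursion}
P_{j-1}(a)=\Psi_j\big(a,\ P_j(a[i_j\leftarrow0]),\
P_j(a[i_j\leftarrow1])\big),\qquad\forall a\in\F^{\nu+1}.
\end{equation}
The function $\Psi_j$ reads at most three fixed coordinates of its first
argument.

\medskip
{\noindent\bf Step 2: Inequalities.} Let $\mathcal G$ be the set of the
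$q^4$ univariate polynomials over $\F$ of degree at most $3$. The player
first sets variables $u_{0,c}$, $c\in\F$. In round $j=1,\dots,J$, the
player sets variables $w_{j,g}$, $g\in\mathcal G$. Then $\kappa$ coins
determine a uniform element $\zeta_j\in\F$, and then the player sets
variables $u_{j,c}$, $c\in\F$. Let $a^0=0$ and
$a^j=a^{j-1}[i_j\leftarrow\zeta_j]$. Consider the inequalities
\begin{align}
1-u_{0,1}&\le0, \label{start}\\
u_{j-1,c}&\le\sum_{g:\ \Psi_j(a^{j-1},g(0),g(1))=c}w_{j,g},
&&\forall j,\ \forall c\in\F, \label{check}\\
\sum_{g:\ g(\zeta_j)=c}w_{j,g}&\le u_{j,c},
&&\forall j,\ \forall c\in\F, \label{move}\\
u_{J,c}&\le0, &&\forall c\ne1. \label{finish}
\end{align}
Let $g_j^*(X)=P_j(a^{j-1}[i_j\leftarrow X])\in\mathcal G$. This
polynomial is determined before $\zeta_j$ is drawn. By its definition
and (\ref{recursion}),
\begin{equation}\label{honest}
\Psi_j(a^{j-1},g_j^*(0),g_j^*(1))=P_{j-1}(a^{j-1})
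\qquad\mbox{and}\qquad g_j^*(\zeta_j)=P_j(a^j).
\end{equation}

If the formula is true, the player sets $u_{j,c}=1$ for $c=P_j(a^j)$,
sets $w_{j,g}=1$ for $g=g_j^*$, and sets all other variables to $0$. By
(\ref{honest}), all the inequalities hold. We call this the honest
strategy.

Suppose that the formula is false, and fix a fractional strategy. Let
\[
Z_j=\sum_{c\ne P_j(a^j)}u_{j,c}.
\]
Let $\Delta_0$ be the violation of (\ref{start}), and let $\Delta_{J+1}$
be the total violation of (\ref{finish}). For $1\le j\le J$, let
$\Delta_j'$ and $\Delta_j''$ be the total violations of (\ref{check})
and (\ref{move}) in round $j$, and let $\Delta_j=\Delta_j'+\Delta_j''$.
Since $P_0=0$ and $P_J=1$, we have $Z_0\ge1-\Delta_0$ and
$Z_J\le\Delta_{J+1}$. Sum (\ref{check}) over $c\ne P_{j-1}(a^{j-1})$ and
(\ref{move}) over $c\ne P_j(a^j)$. Using (\ref{honest}), we get
\[
Z_{j-1}\le\sum_{g\ne g_j^*}w_{j,g}+\Delta_j',\qquad
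\sum_{g:\ g(\zeta_j)\ne g_j^*(\zeta_j)}w_{j,g}\le Z_j+\Delta_j'' .
\]
Each $g\ne g_j^*$ agrees with $g_j^*$ in at most three points, and
$\zeta_j$ is independent of $g_j^*$ and the $w_{j,g}$. Hence
\[
\E Z_j\ge(1-3/q)\,\E Z_{j-1}-\E\Delta_j .
\]
It follows that the expected total violation is
\begin{equation}\label{soundness}
\sum_{j=0}^{J+1}\E\Delta_j\ge(1-3/q)^J\ge1-3J/q\ge1/2 .
\end{equation}

The index sets of the sums in (\ref{check}) and (\ref{move}) are random.
However, each coordinate of $a^{j-1}$ is either $0$ or a specified
$\zeta_{j'}$. So each index set depends on at most $3\kappa$ coins,
which are known in advance. Replace each such inequality by one copy for
each of the at most $q^3$ outcomes of these coins. In a copy, use the
index set of that outcome. For each of these coins $z$, add to the right
hand side the one of $z$ and $1-z$ that vanishes at that outcome.

The copy for the actual outcome is the original inequality, so the
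expected total violation is still at least $1/2$ for a false formula. In
every other copy the right hand side is at least $1$. Under the honest
strategy every left hand side is at most $1$, so all copies hold. We now
have a fixed system of polynomially many inequalities of the form
\begin{equation}\label{literal}
\lambda_1+\dots+\lambda_p\le\mu_1+\dots+\mu_{p'},
\end{equation}
where each term is a \emph{literal}, that is, $z$ or $1-z$ for some
variable $z$.

\medskip
{\noindent\bf Step 3: Rows.} For each inequality (\ref{literal}), append
to the game new decision variables $\sigma_0,\dots,\sigma_{p+p'}$ and
$\mu_k',\mu_k''$ for $k=1,\dots,p'$. Replace the inequality by the
equations $\sigma_0=0$, $\sigma_{p+p'}=0$ and
\begin{align*}
\sigma_{k-1}+\lambda_k&=\sigma_k, &&\forall k=1,\dots,p,\\
\sigma_{p+k}+\mu_k'=\sigma_{p+k-1},\qquad \mu_k'+\mu_k''&=\mu_k,
&&\forall k=1,\dots,p'.
\end{align*}
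A sum of these equations with signs $\pm1$ is
$\sum_k\lambda_k+\sum_k\mu_k''=\sum_k\mu_k$. Since $\mu_k''\ge0$, the
violation of (\ref{literal}) is at most the sum of the absolute errors
of the equations.

The honest strategy can satisfy the equations with values in $\{0,1\}$.
If $\sum_k\lambda_k=1$, it picks one $k$ with $\mu_k=1$ and sets
$\mu_k'=1$. It sets all other $\mu_k'$ to $0$, and the equations
determine the remaining variables.

Finally, for every variable $z$ introduced so far, append a decision
variable $\bar z$ and create the row $\{z,\bar z\}$. Represent the
literal $z$ by the variable $z$, and the literal $1-z$ by $\bar z$. An
equation $l_1+l_2=l_3$ says that the literals $l_1$, $l_2$ and $1-l_3$
sum to $1$. These literals belong to three distinct variables, and we
create the row of their representatives. For an equation $\sigma=0$ we
create the row $\{\bar\sigma\}$.

With $\bar z=1-z$, the honest strategy has residual $0$. For an
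arbitrary strategy, the absolute error of an equation is at most that of
its own row plus those of at most three distinct rows $\{z,\bar z\}$. It
is therefore at most $R$. There are at most $m$ equations, so the total
violation of the inequalities is at most $mR$. By (\ref{soundness}), $\E
R\ge1/(2m)$ when the formula is false. $\hfill\Box$

\end{document}
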